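# Weighted Distillation with Imperfect Weights: A Fourth-Root Law for Linear Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted distillation trains a student on teacher-labeled examples, reweighted so that the expected weighted loss equals the clean risk. The optimization guarantees of Iliopoulos et al. (2022) assume weights that are exactly debiasing and smooth in the student's parameters. Weights estimated from data need be neither. We determine how far the guarantees extend, for norm-bounded linear students with a smooth, Lipschitz, convex loss and black-box access to the weights.

Suppose that the weights are bounded and that the reweighted risk is uniformly within $\alpha$ of the clean risk. With $L$ classes, $n$ teacher-labeled examples and polynomially many unlabeled ones, a polynomial-time student attains excess risk $O(\alpha^{1/4})+\widetilde O((\log L/n)^{1/4})$. This holds in every dimension and for discontinuous weights.

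Both terms are optimal in the worst case. The second is necessary up to logarithms even for cross-entropy and unlimited computation. The first is a query barrier. Exhaustive search attains $O(\alpha)$, but for every polynomial query budget we construct a loss on $\mathrm{poly}(1/\alpha)$ classes that forces excess risk $\Omega(\alpha^{1/4})$. For sufficiently many classes we determine the tradeoff between bias, queries and clean validation labels up to constant factors.

## 1 Introduction

In distillation with unlabeled examples, a teacher labels a large dataset and a student is trained on the result. To keep the student from inheriting the teacher's mistakes, Iliopoulos, Kontonis, Baykal, Menghani, Trinh and Vee [10] multiply the loss of each example by a weight that depends on the student. They call the weights *debiasing* if the expected weighted loss equals the clean risk at every value of the student's parameters.

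For linear students and convex losses, they prove that debiasing weights suffice for learning. Single-pass SGD reaches excess risk $\epsilon$ with $O(\kappa^2/\epsilon^2)$ examples. Multi-pass SGD does so with $(dL)^2\mathrm{poly}(\kappa)/\epsilon^2$ examples, where $d$ is the dimension and $L$ the number of classes. Both results assume exact debiasing, and in both $\kappa$ involves the derivatives of the weights.

The weights implemented in [10] are clipped nearest-neighbor estimates, which are in general biased and discontinuous in the parameters. That paper names inaccurate estimation of the weights as its main limitation. This raises a quantitative question: how good a student can be obtained from weights known only to be bounded and approximately debiasing?

One might expect a bias of $\alpha$ to cost $O(\alpha)$, since a global minimizer of the reweighted risk has clean excess risk at most $2\alpha$. But the reweighted risk is no longer convex. For general convex functions in high dimension, even a tiny error in the values defeats every efficient method [18]. We show that the answer for linear students lies between these extremes. The price is independent of the dimension, and it is the fourth root of the bias.

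Under the assumptions of Section 2, the contributions are as follows.

- **A method that needs no continuity of the weights.** A single-pass, polynomial-time student reaches excess risk $O(\epsilon)$ from bounded weights of bias $\epsilon^4$. It uses $\widetilde O(\epsilon^{-4}\log L)$ teacher-labeled examples and polynomially many unlabeled ones. The number of teacher-labeled examples is optimal up to a factor $O(\log^3(1/\epsilon))$.

- **A matching lower bound on the price of bias.** For a suitable loss with enough classes, a student that evaluates the weights $L^s$ times and has $q$ clean validation labels suffers excess risk $\Omega(\min\{(\alpha/s)^{1/4},(s+q)^{-1/2}\})$, however many teacher labels it has. The bound is attained with $L^{O(s)}$ evaluations whenever $s\le\alpha^{-2}$ and the other parameters are polynomial in $L$.

- **A gap for exactly debiasing weights.** If the weights only have a bounded second moment, $O(\epsilon^{-4}\log L)$ examples still suffice statistically. For students with polynomially many queries, the worst-case exponent of $1/\epsilon$ is exactly $8$.

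### 1.1 Related work

**Distillation with a noisy teacher.** The setting and the notion of debiasing weights come from [10]. The follow-up method SLaM [12] mixes the student's prediction with a model of the noise, and has guarantees for margin halfspaces under random classification noise. The guarantees in both papers take the noise information to be exact.

**Approximately convex optimization.** The closest lower bounds concern minimizing a convex function from values with adversarial error [19, 18]. Risteski and Li [18] show that, for Lipschitz functions in dimension $D$, polynomially many queries tolerate error $\max\{\epsilon^2/\sqrt D,\epsilon/D\}$ and no more, up to logarithms. Dimension-dependent limits for smooth functions appear in [16].

We borrow from this literature the oracle that answers with a fixed decoy function whenever the error allowance permits. The hard functions themselves cannot be reused. A clean risk is a mixture of known smooth losses, and Theorem 3.1 shows that such mixtures tolerate an error that does not shrink with the dimension.

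**Learning from loss values.** Misspecified linear bandits amplify errors by $\sqrt D$ [3, 14], and [2] studies the sparse case. Translated to our setting through one-hot features, the linear construction gives a lower bound of order $\sqrt\alpha$ only. Faw et al. [4] search for an unknown mixture of strongly convex risks using a validation-loss oracle and a tree search over the simplex. Evolvability [21] also learns from loss values. We are not aware of an earlier tight dimension-free bound on the price of biased values for mixtures of smooth convex losses.

**Techniques.** Fitting a synthetic model to observed statistics by multiplicative weights or boosting is a known idea [20, 8, 11], as is randomized smoothing of function values [5]. The exhaustive student, which guesses the labels of an unlabeled sample, follows [9]. The hard loss contains a smoothed top-$k$ term like those of [13], and the statistical lower bound uses a classical Riesz product. The new ingredients are a multiscale estimator whose probe directions solve a fixed-point equation, and an encoding of a hidden curve in a small label set.

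### 1.2 Organization of the paper

Section 2 gives the setting and the method. Section 3 states the results, and Section 4 discusses their limits. Appendix A contains pseudocode. Appendices B and C contain the proofs.

## 2 Weighted distillation with imperfect weights

Section 2.1 fixes the learning problem, Section 2.2 defines the weights and the student's access to them, and Section 2.3 describes the method.

### 2.1 Multiclass classification

Instances $x\in\mathbb R^d$ are drawn from a distribution $\mathbb X$ and have ground-truth labels $f_{\rm true}(x)\in[L]$, where $L\ge2$. For matrices, $\|\cdot\|$ and $\cdot$ denote the Frobenius norm and inner product. Let $\mathcal B$ be the unit ball of $\mathbb R^{L\times d}$. The clean risk and excess risk of a linear student are
$$R(\Theta)=\mathbb E_{x\sim\mathbb X}\,\ell(f_{\rm true}(x),\Theta x),\qquad \mathcal E(\Theta)=R(\Theta)-\min_{\mathcal B}R .$$

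**Definition 2.1 (Regularity Assumptions).** Every instance has $\|x\|\le1$. For each $y\in[L]$, the function $\ell(y,\cdot)$ on $\mathbb R^L$ is convex and $1$-Lipschitz, and has a $1$-Lipschitz gradient. It takes values in $[0,5]$ on the ball of radius $2$.

These assumptions hold throughout. Cross-entropy satisfies them after a shift and a constant rescaling. The letter $C$ and the notation $O(\cdot),\Omega(\cdot)$ stand for absolute constants.

### 2.2 Approximately debiasing weights

A teacher-labeled example is a triple $\xi=(x,y,\omega)$. Here $x\sim\mathbb X$, the label $y\in[L]$ is the teacher's, and $\omega$ is arbitrary side information, such as the noise advice of [10]. A measurable weight function $w$ defines the weighted loss
$$F(\xi;\Theta)=w(\xi;\Theta)\,\ell(y,\Theta x).$$

**Definition 2.2 (Approximately Debiasing Weights).** Let $0\le\alpha\le1\le M$. The weights are *$(\alpha,M)$-debiasing* if, for every $\Theta\in2\mathcal B$,
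$$0\le w(\xi;\Theta)\le M\qquad\text{and}\qquad|\mathbb E_\xi F(\xi;\Theta)-R(\Theta)|\le\alpha .$$

The case $\alpha=0$ is the debiasing property of [10]. We use the ball of radius $2$ so that the student can probe around any point of $\mathcal B$.

The student knows $\ell$, $\alpha$ and $M$, and may draw unlabeled examples from $\mathbb X$. It receives $n$ independent teacher-labeled examples $\xi_1,\dots,\xi_n$ and an independent validation set of $q$ clean examples. As in [10], the weight function may depend on the validation set. We take $q=0$ unless stated otherwise.

A *query* is an evaluation of $w(\xi_t;\Theta)$ at an adaptively chosen $t\le n$ and $\Theta\in2\mathcal B$. The student accesses the weights only through queries, and outputs a point $\widehat\Theta\in\mathcal B$. Running times count a query, or an evaluation of $\ell$ or $\nabla\ell$, as one step.

### 2.3 The method

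The method keeps soft labels on a pool of unlabeled examples and trains the student on that pool. The weighted losses are used only to correct the soft labels.

**Training the student.** Draw a pool $x_1,\dots,x_N$. An *atom* is a pair $a=(i,y)\in[N]\times[L]$, with loss $\phi_a(\Theta)=\ell(y,\Theta x_i)$. Soft labels $\pi(y\mid i)$ define a distribution $\pi(i,y)=\pi(y\mid i)/N$ on atoms and a risk $R_\pi=\sum_a\pi(a)\phi_a$. The unknown true labels of the pool define $\pi^*$. The student takes gradient steps on $R_\pi$.

**Correcting the labels.** Put $G=R_\pi-R_{\pi^*}$. The ideal score $c(a)=\nabla\phi_a(\Theta)\cdot\nabla G(\Theta)$ satisfies
$$\sum_a(\pi-\pi^*)(a)\,c(a)=\|\nabla G(\Theta)\|^2 .$$
A multiplicative update with this score therefore moves $\pi$ toward $\pi^*$ whenever the student's gradient is wrong.

To bring the gradient error down to $\epsilon$, the scores must be accurate to $\epsilon^2$. A finite difference with step $h$ has bias $O(h+\alpha/h)$. This leads to $h=\epsilon^2$ and $\alpha=\epsilon^4$.

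**Estimating the scores.** For discontinuous weights that finite difference can have variance $\epsilon^{-4}$, which would lead to $\epsilon^{-8}$ examples. Probing along many random atoms at once lowers the variance, but measures a smoothed gradient. We remove the smoothing scale by scale. At each scale we probe along the *change* in the smoothed gradients.

Fix $\epsilon\in(0,1/5]$ and set, for $j=1,\dots,J$,
$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad\beta=\frac1{12\sqrt J},\qquad h_j=2^j\epsilon^2,\qquad m_j=\lfloor\beta^2/h_j^2\rfloor .$$
For a family $b=(b_a)$ of matrices indexed by atoms, write $|b|=\max_a\|b_a\|$. With independent atoms $a_i\sim\pi$ and independent uniform signs $\delta_i$, define
$$U_j(b)=h_j\sum_{i=1}^{m_j}\delta_i b_{a_i},\qquad\Gamma_j(b)_a=\mathbb E\,\nabla\phi_a(\Theta+U_j(b)).$$
Starting from $g^0=0$, find families $g^1,\dots,g^J$ such that
$$|g^j-\Gamma_j(b^j)|\le\epsilon^2,\qquad\text{where }b^j=g^j-g^{j-1}.\tag{1}$$
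This step makes no queries.

Given an example $\xi$, let $H_\xi=R_\pi-F(\xi;\cdot)$ on $2\mathcal B$, and $H_\xi=0$ elsewhere. The score is $c_\xi=\sum_{j=1}^Jc^j_\xi$, where, writing $U_j=U_j(b^j)$,
$$c^j_\xi(a)=\frac1{2h_j}\,\mathbb E_{U_j}\Big[H_\xi(\Theta+U_j+h_jb^j_a)-H_\xi(\Theta+U_j-h_jb^j_a)\Big].\tag{2}$$

## 3 Theoretical results

The first result shows that bounded, approximately debiasing weights suffice in every dimension.

**Theorem 3.1 (Generalization without Regularity of the Weights).** Let $\epsilon\in(0,1/5]$ and suppose that the weights are $(\epsilon^4,M)$-debiasing. Algorithm 1 makes one pass over
$$n=\lceil MJ^3\epsilon^{-4}\ln L\rceil$$
teacher-labeled examples and returns $\widehat\Theta$ with $\mathbb E\,\mathcal E(\widehat\Theta)=O(\epsilon)$. Its running time and number of unlabeled examples are $\mathrm{poly}(d,L,M,1/\epsilon)$.

Apart from the factor $J^3$, this number of examples cannot be reduced.

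**Theorem 3.2 (The Price of Irregular Weights).** Let $L,M\ge2$, $n\ge1$ and $d=\lceil16\max\{1,\sqrt{n/(M\ln L)}\}\rceil$, and let $\ell$ be rescaled cross-entropy. For every student, even with unlimited queries and unlabeled examples, there is an instance with $(0,M)$-debiasing weights on which
$$\mathbb E\,\mathcal E(\widehat\Theta)=\Omega\Big(\min\big\{1,(M\ln L/n)^{1/4}\big\}\Big).$$

The main result concerns the bias. For $\alpha\in(0,1]$ and integers $s\ge1$, $q\ge0$, let
$$\rho(\alpha,s,q)=\min\big\{(\alpha/s)^{1/4},\ (s+q)^{-1/2}\big\}.$$

**Theorem 3.3 (The Price of Bias).** Suppose that the student has $q$ validation examples and as many teacher-labeled examples as it wants.

(a) Let $L\ge(2(s+q)/\alpha)^{C(s+q)}$. There are a loss and a distribution $\mathbb X$ in dimension $d=1$ with the following property. For every randomized student making at most $L^s$ queries, there are a ground truth, a teacher and $(\alpha,2)$-debiasing weights for which $\mathcal E(\widehat\Theta)=\Omega(\rho(\alpha,s,q))$ with probability at least $99\%$.

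(b) Let $s\le\alpha^{-2}$. There is a student making $(dLM/\alpha)^{O(s)}$ queries that has $\mathbb E\,\mathcal E(\widehat\Theta)=O(\rho(\alpha,s,q))$ on every instance with $(\alpha,M)$-debiasing weights.

When $d$, $M$ and $1/\alpha$ are polynomial in $L$, part (b) uses $L^{O(s)}$ queries. Multiplying $s$ by a constant changes $\rho$ only by a constant factor, so the two parts match. Three cases are worth stating.

- For constant $s$ and $q=0$, the worst-case excess risk is $\Omega(\alpha^{1/4})$ already with $\mathrm{poly}(1/\alpha)$ classes. Theorem 3.1 matches this in polynomial time.
- For $q=0$ and large enough $L$, excess risk $O(\alpha)$ takes $L^{\Theta(1/\alpha^2)}$ queries. This is the cost of guessing every label of a clean training set.
- For constant $s$, and $L$ exponentially large in $q$ as in part (a), the weights improve the worst-case order $q^{-1/2}$ of training on the validation set alone only if $\alpha\ll q^{-2}$.

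The construction behind part (a) hides a set $S$ of $k$ coordinates. Moving along all of them together lowers the risk by about $k^{-1/2}$. Along any one of them the slope is about $1/k$, and curvature cancels it within distance $1/k$. A query that finds $s$ elements of $S$ thus sees a signal of only $s/k^2$, which the bias can erase.

The difficulty is to express such a risk as a mixture of few convex, smooth losses. We take $S$ to be a low-degree curve over a finite field. Each label carries one point of the curve and a short hash of the whole curve.

The same construction separates statistics from computation when there is no bias at all.

**Corollary 3.4 (Exactly Debiasing Weights of Bounded Variance).** Consider nonnegative weights with $\mathbb E_\xi F(\xi;\Theta)=R(\Theta)$ and $\mathbb E_\xi w(\xi;\Theta)^2\le5$ on $2\mathcal B$. Let $\epsilon\in(0,1/5]$.

(a) With unlimited queries, $O(\epsilon^{-4}\log L)$ teacher-labeled examples suffice for expected excess risk $O(\epsilon)$.

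(b) In polynomial time, $O(\epsilon^{-8}\log^3(1/\epsilon)\log L)$ suffice.

(c) If $L\ge(2sn)^{Cs}$, every student with $n$ teacher-labeled examples and at most $L^s$ queries has expected excess risk $\Omega(s^{-1/2}n^{-1/8})$ on some instance.

**Remark 3.5.** The lower bounds persist for a teacher of accuracy $99\%$. Put mass $0.99$ on $x=0$, where the teacher is correct and the weight is $1$. This divides every excess risk by $100$.

## 4 Conclusion

For linear students with unlabeled data, the smoothness of debiasing weights can be dropped. The sample complexity then moves from $\epsilon^{-2}$ to about $\epsilon^{-4}$. Exact debiasing can also be dropped, but in the worst case a student with polynomially many queries pays the fourth root of the bias.

The lower bounds describe what follows from the debiasing property alone. They do not apply to a student that exploits a specific model of the teacher. Theorem 3.3(a) and Corollary 3.4(c) are black-box query bounds for a specially constructed loss, which has a Lipschitz gradient but is not twice differentiable. We do not claim them for cross-entropy or for a constant number of classes.

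## A Formal description of the method

**Algorithm 1: Distillation by relabeling a pool.**

1. Draw $N=\mathrm{poly}(d,L,1/\epsilon)$ unlabeled examples. Set $\pi_1(y\mid i)=1/L$, $\Theta_1=0$ and $\gamma=\epsilon^2/(MJ^3)$.
2. For $t=1,\dots,n$:
   - Set $\tilde c_t\leftarrow\mathrm{Score}(\pi_t,\Theta_t,\xi_t)$.
   - For every $i$, set $\pi_{t+1}(y\mid i)\propto\pi_t(y\mid i)\exp(-\gamma\tilde c_t(i,y))$.
   - Set $\Theta_{t+1}\leftarrow\mathrm{proj}_{\mathcal B}(\Theta_t-\epsilon\nabla R_{\pi_t}(\Theta_t))$.
3. Return $\widehat\Theta=\frac1n\sum_{t=1}^n\Theta_t$.

**Algorithm 2: $\mathrm{Score}(\pi,\Theta,\xi)$.**

1. Set $g^0=0$.
2. For $j=1,\dots,J$, start from $g=0$ and repeat $g\leftarrow\Gamma_j(g-g^{j-1})$ a total of $J$ times. Estimate each application of $\Gamma_j$ by sampling, to accuracy $\epsilon^2/4$ in the norm $|\cdot|$. Call the result $g^j$.
3. Return a sampling estimate $\tilde c$ of the score $c_\xi$, with $\max_a|\tilde c(a)-c_\xi(a)|\le\epsilon^2$.

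## B Extended theoretical results: statistical aspects

### B.1 The proof of Theorem 3.2

We show that every student has expected excess risk at least $1/(64\sqrt d)$ on a random instance.

**The instance.** Let $x$ be uniform on the basis vectors $e_1,\dots,e_d$. Let $f_{\rm true}(e_i)=\sigma_i$, with $\sigma$ uniform in $[L]^d$. Put
$$\Lambda(z)=\ln\Big(\frac1L\sum_ye^{z_y}\Big),\qquad\ell(y,z)=3+\frac{\Lambda(z)-z_y}{16}.$$
This loss satisfies Definition 2.1 and is at least $5/2$ for $\|z\|\le2$. The clean risk is
$$R(\Theta)=A(\Theta)-\frac1{16d}\sum_i\Theta_{\sigma_ii},\qquad A(\Theta)=3+\frac1{16d}\sum_i\Lambda(\Theta e_i),$$
and $|A-3|\le1/8$ on $2\mathcal B$.

The teacher always outputs label $1$. The side information is independent of $x$. With probability $1-1/M$ it is a blank symbol $\bot$. Otherwise it is a matrix $\omega\in\{\pm1\}^{L\times d}$ with density $1+\frac1d\sum_i\omega_{\sigma_ii}$ relative to the uniform distribution.

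**The weights.** Define the Riesz product
$$\Pi_\Theta(\omega)=\mathrm{Im}\prod_{y,i}\big(1+\sqrt{-1}\,\Theta_{yi}\,\omega_{yi}\big).$$
On $2\mathcal B$ we have $|\Pi_\Theta|\le e^{\|\Theta\|^2/2}<8$. As a multilinear polynomial in $\omega$, it has constant term $0$ and linear coefficients $\Theta_{yi}$. Its mean under the density above is therefore $\frac1d\sum_i\Theta_{\sigma_ii}$. Set
$$F(\xi;\Theta)=A(\Theta)-\tfrac12+M\,\mathbf 1\{\omega\ne\bot\}\Big(\tfrac12-\tfrac1{16}\Pi_\Theta(\omega)\Big),\qquad w=\frac{F}{\ell(1,\Theta x)}.$$
Then $\mathbb E F=R$ and $0\le w\le\frac25(3+M)\le M$.

**The information available.** Neither $\mathbb X$ nor the function $w$ depends on $\sigma$. Hence only $W=(\omega_1,\dots,\omega_n)$ carries information about $\sigma$. The density above has $\chi^2$-divergence $1/d$ from uniform, and so KL divergence at most $1/d$. Since the $\sigma_i$ are independent,
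$$\sum_iI(\sigma_i;W)\le I(\sigma;W)\le\frac n{Md}.\tag{3}$$

Let $u=1/L$. For $p\in[0,1]$, Taylor's formula gives
$$p\ln\frac pu-p+u=(p-u)^2\int_0^1\frac{(1-t)\,dt}{u+t(p-u)}\ge(p-u)^2\int_0^{1/2}\frac{dt}{2(u+t)}\ge\frac{\ln L}4(p-u)^2,$$
where the last step uses $1+L/2\ge\sqrt L$. Let $p_i$ be the posterior distribution of $\sigma_i$ given $W$. Summing this inequality over the entries of $p_i$ and using (3),
$$\frac1d\sum_i\mathbb E\|p_i-u\mathbf 1\|^2\le\frac{4n}{Md^2\ln L}\le\frac1{64}.$$

Define $Z=d^{-1/2}\sum_i(e_{\sigma_i}-u\mathbf 1)\cdot\widehat\Theta e_i$. Given $W$, the output is independent of $\sigma$. Cauchy–Schwarz and $\|\widehat\Theta\|\le1$ therefore give $\mathbb EZ\le1/8$.

**The excess risk.** By convexity and smoothness, $u\mathbf 1\cdot z\le\Lambda(z)\le u\mathbf 1\cdot z+\|z\|^2/2$. The first inequality gives $16(R(\widehat\Theta)-3)\ge-Z/\sqrt d$. Let $\Theta^\circ\in\mathcal B$ have columns $e_{\sigma_i}/\sqrt d$. The second inequality, with $L\ge2$ and $d\ge16$, gives
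$$16(R(\Theta^\circ)-3)\le-\frac{1-u}{\sqrt d}+\frac1{2d}\le-\frac3{8\sqrt d}.$$
Thus $\mathbb E\,\mathcal E(\widehat\Theta)\ge1/(64\sqrt d)$ on average over $\sigma$, and hence for some $\sigma$. ∎

## C Extended theoretical results: optimization aspects

We use four standard facts.

**(F1) Online gradient descent [7].** If $\Theta_1=0$ and $\Theta_{t+1}=\mathrm{proj}_{\mathcal B}(\Theta_t-\eta u_t)$, then for every $\Theta\in\mathcal B$,
$$\sum_tu_t\cdot(\Theta_t-\Theta)\le\frac1{2\eta}+\frac\eta2\sum_t\|u_t\|^2.$$
In particular, averaged SGD on $m$ clean examples has expected excess risk at most $m^{-1/2}$.

**(F2) Multiplicative weights [6, 1].** Let $p_1$ be uniform on $[L]$ and $p_{t+1}(y)\propto p_t(y)e^{-\gamma c_t(y)}$, where $\gamma|c_t(y)|\le1$. Then for every $y^*$,
$$\sum_t\big(p_t\cdot c_t-c_t(y^*)\big)\le\frac{\ln L}\gamma+\gamma\sum_{t,y}p_t(y)c_t(y)^2.$$

**(F3) Concentration [17].** If $X_i$ are independent mean-zero vectors in a Hilbert space with $\|X_i\|\le r_i$, then $\Pr[\|\sum_iX_i\|\ge t]\le2\exp(-t^2/(2\sum_ir_i^2))$.

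**(F4) Size of the pool.** For $\zeta\in(0,1]$, a pool of size $\mathrm{poly}(d,L,1/\zeta)$ has $\sup_{2\mathcal B}|R_{\pi^*}-R|\le\zeta$ with probability at least $1-\zeta$. This is Hoeffding's inequality on a $\zeta/4$-net of $2\mathcal B$, combined with the Lipschitz bound.

### C.1 The proof of Theorem 3.1

Apply (F4) with $\zeta=\epsilon^4$ and condition on a pool for which it succeeds. Excess risks are at most $2$, so the failure event contributes $O(\epsilon)$. We then have
$$|\mathbb E_\xi F(\xi;\cdot)-R_{\pi^*}|\le2\epsilon^4\quad\text{on }2\mathcal B.\tag{4}$$

The map $U_j$ is linear, and $\mathbb E\|U_j(b)\|^2\le m_jh_j^2|b|^2\le\beta^2|b|^2$. Since each $\nabla\phi_a$ is $1$-Lipschitz,
$$|\Gamma_j(b)-\Gamma_j(b')|\le\beta|b-b'|.\tag{5}$$

The key lemma says that the score detects gradient error while having a small second moment.

**Lemma C.1 (Multiscale Scores).** Fix $\pi$, a point $\Theta\in\mathcal B$ and families satisfying (1). Let $G=R_\pi-R_{\pi^*}$. Then:

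1. $|c_\xi(a)|\le5M/\epsilon^2$ for all $\xi$ and $a$.
2. $\mathbb E_\xi\sum_a\pi(a)c_\xi(a)^2=O(MJ^3)$.
3. $\mathbb E_\xi\sum_a(\pi-\pi^*)(a)c_\xi(a)\ge\frac14\|\nabla G(\Theta)\|^2-O(\epsilon^2)$.

*Proof.* **Range.** We have $|H_\xi|\le5M$ and $\sum_j1/h_j\le\epsilon^{-2}$. This gives the first claim.

**Second moment.** Fix $j$ and $\xi$. Draw one more pair $(\delta_0,a_0)$, and put
$$Z=H_\xi\Big(\Theta+h_j\sum_{i=0}^{m_j}\delta_ib^j_{a_i}\Big),\qquad Z_i=h_j\delta_ic^j_\xi(a_i)\quad(0\le i\le m_j).$$
By (2), $\mathbb E[\delta_iZ\mid a_i]=h_jc^j_\xi(a_i)$, so $\mathbb E[ZZ_i]=\mathbb EZ_i^2$. The $Z_i$ are pairwise orthogonal. Therefore
$$0\le\mathbb E\Big(Z-\sum_iZ_i\Big)^2=\mathbb EZ^2-(m_j+1)h_j^2\sum_a\pi(a)c^j_\xi(a)^2 .$$
Here $(m_j+1)h_j^2\ge\beta^2$. At every fixed point, $\mathbb E_\xi H_\xi^2\le5M\,\mathbb E_\xi|H_\xi|\le55M$. Thus $\mathbb E_\xi\sum_a\pi(a)c^j_\xi(a)^2\le55M/\beta^2=O(MJ)$. Cauchy–Schwarz over the $J$ scales gives the second claim.

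**Size of the probes.** Let $g^\infty=\Gamma_j(0)=(\nabla\phi_a(\Theta))_a$, and put $e_j=|g^j-g^\infty|$. Then $e_0\le1$. By (1) and (5),
$$e_j\le\beta(e_j+e_{j-1})+\epsilon^2.$$
Since $\beta,\epsilon\le1/5$, this implies $e_j\le e_{j-1}/4+\epsilon/4$. For $j\le J$ we have $\epsilon/4\le2^{-j-1}$. Induction gives
$$e_j\le2^{-j},\qquad|b^j|\le3\cdot2^{-j}.\tag{6}$$

**Bias at one scale.** By (6), $h_j\|b^j_a\|\le3\epsilon^2\le1/2$. A probe in (2) can therefore leave $2\mathcal B$ only if $\|U_j\|>1/2$. By (F3) and $|b^j|\le3/2$, this has probability at most
$$2\exp\big(-1/(18\beta^2)\big)=2e^{-8J}\le2\epsilon^8 .$$
Since $|G(\Theta')|\le5+2\|\Theta'\|$, the value of $G$ at a probe has second moment $O(1)$. By Cauchy–Schwarz, probes outside $2\mathcal B$ contribute $O(\epsilon^4)$ to its mean. Inside $2\mathcal B$ we have $|\mathbb E_\xi H_\xi-G|\le2\epsilon^4$ by (4).

Replacing $\mathbb E_\xi H_\xi$ by $G$ in the expectation of (2) thus costs $O(\epsilon^4/h_j)$. Replacing the resulting difference quotient by a directional derivative costs $O(h_j\|b_a^j\|^2)$. Both errors are $O(2^{-j}\epsilon^2)$.

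Put $\Delta_j=\sum_a(\pi-\pi^*)(a)g^j_a$. By (1), $\mathbb E\nabla G(\Theta+U_j)$ is within $2\epsilon^2$ of $\Delta_j$. Hence, uniformly in $a$,
$$\mathbb E_\xi c^j_\xi(a)=b^j_a\cdot\Delta_j+O(2^{-j}\epsilon^2).$$

**Telescoping.** Sum against $\pi-\pi^*$ and over $j$. Since $\Delta_0=0$ and $(u-v)\cdot u\ge\frac12(\|u\|^2-\|v\|^2)$,
$$\mathbb E_\xi\sum_a(\pi-\pi^*)(a)c_\xi(a)=\sum_{j=1}^J(\Delta_j-\Delta_{j-1})\cdot\Delta_j+O(\epsilon^2)\ge\tfrac12\|\Delta_J\|^2-O(\epsilon^2).$$
Finally, $\|\Delta_J-\nabla G(\Theta)\|\le2e_J\le2\epsilon$. This proves the third claim. ∎

**Implementation.** Algorithm 2 estimates polynomially many means of polynomially bounded random variables, each of which can be sampled in polynomial time. By Hoeffding's inequality, polynomially many samples make all estimates in the run accurate with probability at least $1-\epsilon$.

For the analysis, replace any inaccurate estimate by its exact value. This changes the expected excess risk by $O(\epsilon)$.

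By (5), one iteration of Step 2 takes the residual $r=|g-\Gamma_j(g-g^{j-1})|$ to at most $\beta r+(1+\beta)\epsilon^2/4$. The residual starts at most $1$, and $\beta\le1/12$. Hence (1) holds after $J$ iterations. The families $g^j$ in round $t$ do not depend on $\xi_t$, so Lemma C.1 applies conditionally on them and on the past.

**The gradients are accurate on average.** Let $G_t=R_{\pi_t}-R_{\pi^*}$. Since $J\ge3$, we have $\gamma|\tilde c_t(a)|\le6/J^3\le1$. Apply (F2) to each pool point and its true label, and average over the pool:
$$\frac1n\sum_{t,a}(\pi_t-\pi^*)(a)\tilde c_t(a)\le\frac{\ln L}{\gamma n}+\frac\gamma n\sum_{t,a}\pi_t(a)\tilde c_t(a)^2 .$$
By the choices of $n$ and $\gamma$ and part 2 of the lemma, the right side has expectation $O(\epsilon^2)$. Part 3 then gives
$$\frac1n\sum_t\mathbb E\|\nabla G_t(\Theta_t)\|^2=O(\epsilon^2).$$

**The excess risk.** Let $\Theta^*$ minimize $R$ on $\mathcal B$. Convexity and (F1) give
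$$R_{\pi^*}(\widehat\Theta)-R_{\pi^*}(\Theta^*)\le\frac1{2\epsilon n}+\frac\epsilon2+\frac2n\sum_t\|\nabla G_t(\Theta_t)\|.$$
The right side has expectation $O(\epsilon)$. Passing from $R_{\pi^*}$ to $R$ costs at most $2\epsilon^4$. ∎

### C.2 The proof of Theorem 3.3(a)

Set
$$k=\Big\lceil\max\big\{\sqrt{2s/\alpha},\ 100(s+q)\big\}\Big\rceil,\qquad\tau=1/k,\qquad r=8s,\qquad m=r+q .$$
We prove a lower bound of $1/(30\sqrt k)$, which is $\Omega(\rho(\alpha,s,q))$. As $d=1$, we write the parameter as a vector $\theta\in\mathbb R^L$.

Let $Q$ be the largest power of two with $kQ^{5m}\le L$. For large enough $C$, the assumption on $L$ gives $Q\ge4k^4$. By maximality, $L<k(2Q)^{5m}\le Q^{6m}$.

Let $\mathbb F$ be the field with $Q$ elements. Fix $I\subset\mathbb F$ of size $k$, and let $V=\mathbb F^{2m}$. Identify $I\times V$ with a subset of the $L$ coordinates.

**The labels.** A label is a triple $y=(u,\lambda,P)$, where $u\in I\times V$, $\lambda\in V$, and $P$ is a polynomial over $\mathbb F$ of degree less than $m$. There are $kQ^{5m}\le L$ such triples. Any remaining labels receive the constant loss $3$. Each triple determines a set of coordinates
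$$T=\{(i,a)\in I\times V:\lambda\cdot a=P(i)\}.$$

**The loss.** Let $K_T$ be the convex set of $g\in\mathbb R^L$ such that
$$0\le g_v\le\tau\ \ (v\in T),\qquad\sum_{v\in T}g_v\le\tfrac12,\qquad-\tau\le g_v\le0\ \ (v\notin T),\qquad\|g\|\le2 .$$
Define
$$\psi_y(z)=-z_u+\max_{g\in K_T}\big\{g\cdot z-\tfrac12\|g\|^2\big\},\qquad\ell(y,z)=3+\psi_y(z)/12 .$$
The function $\psi_y$ is convex, vanishes at $0$, and has gradient $-e_u+\mathrm{proj}_{K_T}(z)$. It is thus $3$-Lipschitz with a $1$-Lipschitz gradient. So $\ell$ satisfies Definition 2.1, with values in $[5/2,7/2]$ for $\|z\|\le2$.

Projection onto a convex set containing $0$ does not increase the norm. For $\|z\|\le2$ we may therefore drop the constraint $\|g\|\le2$, which gives
$$\psi_y(z)=-z_u+\Phi_T(z)+\sum_{v\notin T}\varphi(-z_v).\tag{7}$$
Here, for a scalar $t$ and a set of coordinates $A$,
$$\varphi(t)=\max_{0\le g\le\tau}\big(gt-\tfrac12g^2\big),\qquad\Phi_A(z)=\max_{g\in[0,\tau]^A,\ \sum_vg_v\le1/2}\ \sum_{v\in A}\big(g_vz_v-\tfrac12g_v^2\big).$$
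Note that $0\le\varphi(t)\le t^2/2$. The odd function $\chi(t)=\varphi(t)-\varphi(-t)-\tau t$ equals $\varphi(t)-\tau t$ for $t\ge0$. Hence
$$|\chi(t)|\le\min\{\tau^2/2,\ \tau|t|\}.\tag{8}$$

**The ground truth.** Let $\sigma$ be a uniformly random polynomial of degree less than $m$ with coefficients in $V$. Its graph is $S=\{(i,\sigma(i)):i\in I\}$.

Let $\mathbb X$ be uniform on $[1-\tau^2,1]$. Divide this interval into equal pieces indexed by $(i,\lambda)\in I\times V$. On the piece $(i,\lambda)$, put
$$f_{\rm true}(x)=\big((i,\sigma(i)),\ \lambda,\ \lambda\cdot\sigma\big).$$
For the label of a random $x$, the coordinate $u$ is uniform on $S$. The set $T$ always contains $S$, and contains any other fixed coordinate with probability at most $1/Q$.

Write $R_\sigma$ for the clean risk. At the unit vector $\theta^\circ=\mathbf 1_S/\sqrt k$, formula (7) gives $\psi_{f_{\rm true}(x)}(x\theta^\circ)\le-x/\sqrt k+x/(2\sqrt k)$. Therefore
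$$R_\sigma(\theta^\circ)\le3-\frac1{25\sqrt k}.\tag{9}$$

**The decoy.** Let $S_0\subseteq S$ consist of the at most $q$ coordinates $u$ that appear in the validation labels. Define
$$R_0(\theta)=3+\frac1{12}\Big(\sum_{v\in[L]}\varphi(-\theta_v)+\sum_{v\in S_0}\chi(\theta_v)\Big).$$
This function depends only on the validation set. On $2\mathcal B$ it lies in $[3-q\tau^2,\,7/2]$.

Call a coordinate of $\theta\in2\mathcal B$ *heavy* if $|\theta_v|>\tau^2$. There are at most $4k^4\le Q$ heavy coordinates. Call $\theta$ *revealing* if at least $r$ of them lie in $S\setminus S_0$.

**Lemma C.2 (The Decoy Is Accurate).** If $\theta\in2\mathcal B$ is not revealing, then $|R_\sigma(\theta)-R_0(\theta)|\le s\tau^2\le\alpha/2$.

*Proof.* Replacing $x\theta$ by $\theta$ changes $\psi_y$ by at most $6\tau^2$.

For a true label, both $\Phi_T(\theta)-\Phi_S(\theta)$ and $\sum_{v\in T\setminus S}\varphi(-\theta_v)$ lie between $0$ and $\frac12\sum_{v\in T\setminus S}\theta_v^2$. The last quantity has mean at most $2/Q\le\tau^2$. Averaging (7) over $x$ therefore shows that $12(R_\sigma(\theta)-3)$ is within $7\tau^2$ of
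$$\sum_{v\in[L]}\varphi(-\theta_v)+\Big[\Phi_S(\theta)-\sum_{v\in S}\varphi(-\theta_v)-\tau\sum_{v\in S}\theta_v\Big].$$

At most $r+q\le k/2-1$ coordinates in $S$ are heavy. The coordinatewise maximizers $g_v=\min\{\tau,\max\{\theta_v,0\}\}$, for $v\in S$, thus sum to at most $(k/2-1)\tau+k\tau^2=1/2$. They are feasible for $\Phi_S$, so $\Phi_S(\theta)=\sum_{v\in S}\varphi(\theta_v)$. The bracket therefore equals $\sum_{v\in S}\chi(\theta_v)$.

By (8), the terms with $v\in S\setminus S_0$ total at most $r\tau^2/2+k\tau^3=(4s+1)\tau^2$ in absolute value. Hence $12|R_\sigma(\theta)-R_0(\theta)|\le(4s+8)\tau^2\le12s\tau^2$. ∎

**Lemma C.3 (Revealing Points Are Rare).** Conditionally on the validation set, each fixed $\theta\in2\mathcal B$ is revealing with probability at most $Q^{-(m-1)r}$.

*Proof.* Let the validation instances lie in the pieces $(i_t,\lambda_t)$, for $t\le q$. Put
$$V'=\{a\in V:\lambda_t\cdot a=0\text{ for all }t\},$$
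so that $|V'|\ge Q^{2m-q}\ge Q^m$. Given the validation set, $\sigma$ is uniform on a coset of a linear space. That space consists of the polynomials of degree less than $m$ that have coefficients in $V'$ and vanish at every $i_t$.

Take $r$ distinct elements of $I\setminus\{i_1,\dots,i_q\}$. Since $m=r+q$, interpolation shows that evaluation at these elements maps the space onto $(V')^r$. The values of $\sigma$ there are thus independent, and each is uniform on a coset of $V'$.

The points of $S\setminus S_0$ have distinct first components, none equal to an $i_t$. So any fixed set of $r$ coordinates lies in $S\setminus S_0$ with probability at most $Q^{-mr}$. There are at most $Q^r$ sets of $r$ heavy coordinates, and a union bound finishes the proof. ∎

**The weights.** Define
$$\widetilde R(\theta)=\begin{cases}R_0(\theta)&\text{if }|R_\sigma(\theta)-R_0(\theta)|\le\alpha,\\ R_\sigma(\theta)&\text{otherwise.}\end{cases}$$
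The teacher always outputs label $1$, with no side information. The weight is $w(\xi;\theta)=\widetilde R(\theta)/\ell(1,x\theta)$. Then $w\in[5/7,7/5]$ and $F(\xi;\cdot)=\widetilde R$, so the weights are $(\alpha,2)$-debiasing.

**The student sees only the decoy.** Condition on the validation set, all other examples and the student's randomness. The other examples and the randomness are independent of $\sigma$ and of the validation set, so Lemma C.3 still applies.

Run the student with $R_0$ in place of $\widetilde R$. Its queries and its output form a fixed list of at most $L^s+1\le2Q^{6ms}$ points. The probability that one of them is revealing is at most
$$2Q^{6ms-8s(m-1)}=2Q^{-2s(m-4)}\le2Q^{-8}<0.01 .$$

If none is revealing, Lemma C.2 gives $\widetilde R=R_0$ at all these points. By induction on the queries, the real run coincides with this one. Its output satisfies
$$R_\sigma(\widehat\theta)\ge3-(s+q)\tau^2\ge3-\frac1{100k}.$$
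With (9) and $k\ge100$, this gives $\mathcal E(\widehat\theta)\ge1/(30\sqrt k)$. The event has probability at least $99\%$ for a random $\sigma$, and hence for some fixed $\sigma$. ∎

By continuity, $\widetilde R=R_0$ in a neighborhood of every point that is not revealing. The bound therefore also holds if queries return derivatives of the weights.

### C.3 The proof of Theorem 3.3(b)

We give three students, with expected excess risks $O(q^{-1/2})$, $O(s^{-1/2})$ and, when $s\le1/\alpha$, $O((\alpha/s)^{1/4})$. When $s>1/\alpha$ we have $s^{-1/2}<(\alpha/s)^{1/4}$. Running the student with the best guarantee therefore proves the claim.

By Hoeffding's inequality, $K$ adaptively chosen values of $\mathbb E_\xi F(\xi;\cdot)$ can all be estimated to within $\alpha$, except with probability $\alpha$. This takes $O(M^2\alpha^{-2}\log(2K/\alpha))$ fresh examples per value. Failure events of probability $O(\alpha)$ add $O(\alpha)$ to the expected excess risk, which the second and third guarantees absorb.

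**Using the validation set.** Averaged SGD on the validation set gives $q^{-1/2}$ by (F1).

**Guessing the labels.** Draw $s$ unlabeled examples, and run averaged SGD under each of their $L^s$ labelings. The true labeling gives expected excess risk at most $s^{-1/2}$. Choose the candidate with the smallest estimated reweighted risk. This adds $O(\alpha)$, which is $O(s^{-1/2})$.

**Guessing directions.** Suppose that $s\le1/\alpha$, and draw a pool as in (F4) with $\zeta=\alpha$. Values of $R_{\pi^*}$ on $2\mathcal B$ are then available to within $3\alpha$. A forward difference with step $\sqrt\alpha$ estimates the derivative of $R_{\pi^*}$ at any $\Theta\in\mathcal B$, in any unit direction, to within $\nu=7\sqrt\alpha$.

Fix $\Theta$. We build an estimate $\hat g$ of the gradient, starting from $\hat g=0$. Write $E=\nabla R_{\pi^*}(\Theta)-\hat g$ for its error. For an $s$-tuple $\mathbf a$ of atoms, let $g_{\mathbf a}=\frac1s\sum_i\nabla\phi_{a_i}(\Theta)$.

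For each tuple with $g_{\mathbf a}\ne\hat g$, let $e$ be the unit vector along $g_{\mathbf a}-\hat g$, and estimate $e\cdot E$ to within $\nu$. If some estimate exceeds $2\nu$, replace $\hat g$ by $\hat g+\nu e$ and scan the tuples again.

Each replacement lowers $\|E\|^2$ by at least $\nu^2$. Initially $\|E\|\le1$, so there are at most $\nu^{-2}$ replacements, and $\|\hat g\|\le2$ throughout. At termination, every tuple satisfies
$$(g_{\mathbf a}-\hat g)\cdot E\le3\nu\|g_{\mathbf a}-\hat g\|.$$

Average this over $\mathbf a\sim(\pi^*)^s$. The mean of $g_{\mathbf a}$ is $\nabla R_{\pi^*}(\Theta)$, and its mean squared deviation is at most $1/s$. Hence $\|E\|^2\le3\nu(\|E\|+s^{-1/2})$, which gives
$$\|E\|=O\big(\sqrt\alpha+(\alpha/s)^{1/4}\big)=O\big((\alpha/s)^{1/4}\big).$$

Run projected gradient descent with these estimates, with step $\alpha$, for $\lceil\alpha^{-2}\rceil$ steps. By convexity and (F1), the average iterate has excess risk $O(\alpha+(\alpha/s)^{1/4})=O((\alpha/s)^{1/4})$. There are $(NL)^s$ tuples, so the total number of queries is $(dLM/\alpha)^{O(s)}$. ∎

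### C.4 The proof of Corollary 3.4

(a) Guess the labels of $m=\lceil\epsilon^{-2}\rceil$ unlabeled examples as above, obtaining $L^m$ candidates. Each weighted loss has variance at most $125$. Median-of-means [15] with $O(\log(L^m/\epsilon))$ groups of size $O(\epsilon^{-2})$ estimates all their risks to within $\epsilon$, except with probability $\epsilon$. Output the candidate with the smallest estimate.

(b) Replace $w$ by $\min\{w,M\}$, where $M=25\epsilon^{-4}$. The resulting bias is at most $5\,\mathbb E[w^2]/M\le\epsilon^4$. Now apply Theorem 3.1.

(c) Use the construction of Appendix C.2 with $q=0$ and $\alpha=1/(10\sqrt n)$. Let the side information be an independent bit $\omega$ with $\Pr[\omega=1]=\alpha^2$. Choose the weights so that
$$F(\xi;\theta)=\widetilde R(\theta)-\alpha+\frac{\omega}{\alpha^2}\big(R_\sigma(\theta)-\widetilde R(\theta)+\alpha\big).$$
The expression in parentheses lies in $[0,2\alpha]$. Hence $F\ge0$, $\mathbb EF=R_\sigma$ and $(\mathbb EF^2)^{1/2}\le7/2+2$. Since $\ell\ge5/2$, we get $\mathbb Ew^2\le(11/5)^2<5$.

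With probability at least $1-n\alpha^2=0.99$, all $n$ bits are zero. In that case the queries reveal only $\widetilde R$, and the argument of Appendix C.2 applies unchanged. It gives expected excess risk $\Omega(\min\{(\alpha/s)^{1/4},s^{-1/2}\})=\Omega(s^{-1/2}n^{-1/8})$. ∎
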